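# Bandit Problems with the Fewest Side Observation Values

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a two-armed bandit problem, a side observation with only two values can keep the expected inferior sampling time bounded, by making each arm the best one part of the time. This paper determines how many values are needed for $K$ arms. With three or more arms and infinitely many parameters, no finite number serves every configuration. When the parameters are drawn independently from a prior without ties, the number needed to serve most configurations, minimized over all reward families, priors and side observation processes, is $(6/\pi^2+o(1))K\log K$. Below this threshold we find the exact least fraction of arms that require forced sampling. With $\ell$ plays per round the threshold falls by a factor of order $\ell^2$, whereas independent sub-bandit machines gain only a factor $\ell$.**

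## I. Introduction

A player facing several slot machines with unknown reward distributions must occasionally play machines that appear inferior, in order to confirm that they are. Lai and Robbins [3] showed that this forced sampling generally costs order $\log t$ plays of each inferior arm by time $t$.

Side observations, introduced by Woodroofe [4], can remove the cost. Wang, Kulkarni and Poor [1], [2] treat each value $x$ of the side observation as a sub-bandit machine, with all sub-bandits sharing the parameters of the two arms. If each arm is best in some sub-bandit and the values appear evenly, then the expected inferior sampling time can be bounded. Two values can achieve this for all pairs of distinct parameters at once: take mean rewards $\theta x$ with $x=\pm1$.

Later work characterizes when a *given* instance allows bounded regret, for structured bandits [7] and for linear contextual bandits [8], [9]. We ask how large the side observation alphabet must be before such instances can be the rule. The closest result we know is due to Kang and Kumar [10]. They assume that the best arms of the sub-bandits are independent and uniform, and show that order $K\log K$ sub-bandits suffice for $K$ arms. Under that assumption one has the coupon collector's problem, whose threshold is $K\log K$.

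Sub-bandits that share parameters need not be independent, however. In the example above they are perfectly negatively correlated, and $K=2$ values serve $K=2$ arms. Could a well-matched reward family serve $K$ arms with $O(K)$ values? Writing $m$ for the number of values, and excluding ties in mean reward, we obtain the following answers.

1) **All Configurations:** For $K\ge3$ and infinitely many parameters, no finite $m$ suffices. The case in [1] where every configuration has bounded inferior sampling time is thus special to two arms.

2) **Typical Configurations:** Let the parameters be i.i.d. and $m=\alpha K$. The least possible fraction of arms needing order $\log t$ forced samples is asymptotically an explicit function $f(\alpha)$, with $f(1)\approx0.218$ and $f(\alpha)\sim e^{-\pi^2\alpha/6}$.

3) **Threshold:** Bounded inferior sampling time becomes possible at $m\sim(6/\pi^2)K\log K$. No family removes the logarithm, but the coupon collector's constant can be beaten.

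4) **Multiple Plays:** With $\ell$ plays per round the threshold is $K\log K/c_\ell$, where $c_\ell$ is explicit and $c_\ell\sim\ell^2/2$.

Item 1 follows from classical results of Dushnik [11] and Spencer [12] on sets of linear orders, once the connection is made. Items 2–4 are the main contribution. They solve an average-case form of Dushnik's problem that, to our knowledge, has not been studied.

Several ideas are borrowed. Combining a correlation inequality with averaging, and discarding items of high degree, comes from lower bounds for group testing [15], [16]. Giving each item evenly spread ranks is used for variance reduction in min-wise hashing [17]. The coupling of ranks that turns out to be optimal is that of Wang and Wang [18].

Section II sets up the problem, and Section III reduces it to counting arms that are never worth playing. Sections IV and V treat all configurations and typical configurations, respectively. Section VI derives the threshold. The longer proofs are in the appendices.

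## II. General Formulation

There are $K$ arms with unknown configuration $C=(\theta_1,\dots,\theta_K)\in\Theta^K$. At time $t$ the player observes $X_t$ in a set $\mathbf X$ of size $m$, selects $\ell<K$ arms, and sees their rewards. The ordinary problem is $\ell=1$, and general $\ell$ is the multiple-play problem of [5]. As in Sections V–VII of [1], we assume the following throughout.

- Given $\{X_\tau\}$, all rewards are independent, and arm $i$ has law $H_{\theta_i}(\cdot|X_t)$ at time $t$. The family $\{H_\theta\}$ is known and is common to the arms.
- The law of $\{X_\tau\}$ does not depend on $C$.

Arm $i$ is *inferior at $x$* if at least $\ell$ arms have strictly larger mean reward at $x$. Further notation is in Table I.

**TABLE I. Glossary**

| Notation | Description |
|---|---|
| $\mu_\theta(x)$ | Mean of $H_\theta(\cdot\mid x)$, finite and measurable in $\theta$ |
| $I(\theta,\theta'\mid x)$ | Kullback–Leibler number of $H_\theta(\cdot\mid x)$ relative to $H_{\theta'}(\cdot\mid x)$ |
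| $N_x(t)$ | Number of appearances of $x$ up to time $t$ |
| $T_i(t)$ | Number of plays of arm $i$ up to time $t$ |
| $T^i_{inf}(t)$ | Number of those plays at which arm $i$ was inferior |
| $T_{inf}(t)$ | Inferior sampling time, $\sum_iT^i_{inf}(t)$ |

*Definition 2.1:* A rule is *uniformly good* if $\mathsf E_C\{T_{inf}(t)\}=o(t^a)$ for all $C$ and all $a>0$. It is *bounded at $C$* if $\sup_t\mathsf E_C\{T_{inf}(t)\}<\infty$.

The main lower bounds use only two regularity conditions, the second of which concerns a prior $\nu$ on $\Theta$.

- *R1:* $I(\theta,\theta'|x)<\infty$ for all $\theta,\theta',x$.
- No ties (*R2*): For each $x$, the law of $\mu_\theta(x)$ under $\theta\sim\nu$ has no atoms.

Ties have to be excluded. A single value $x$ at which all parameters had the same mean but different laws would allow unlimited learning at no cost.

*Definition 2.2:* A *model* is a triple $(\Theta,\{H_\theta\},\nu)$ satisfying *R1* and *R2*. Its configuration is drawn from $\nu^K$.

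The achievability results use two further assumptions.

- Parameter space (*A1*): $\Theta\subset\mathbf R$ is compact, each map $\theta\mapsto\mu_\theta(x)$ is continuous and one-to-one, and the centered rewards are 1-sub-Gaussian.
- Side observations (*A2*): $\{X_\tau\}$ is evenly distributed in probability series [1]. That is, for some $\pi_0>0$ we have $\sum_t\mathsf P(N_x(t)<\pi_0t)<\infty$ for every $x$.

## III. Idle Arms

*Definition 3.1:* An arm is *idle* under $C$ if it is inferior at every $x$. The number of idle arms is $Z=Z(C)$. A configuration is *strict* if its $K$ means are distinct at each $x$.

The next theorem shows that the idle arms are the ones requiring forced sampling. Its proof, in Appendix I, follows standard lines [2], [3], [6], [7].

*Theorem 3.1:*

(a) Assume *R1*. Let $C$ be strict and let arm $i$ be idle. Let $\mathbf X'$ be the set of $x$ for which some $\theta^x\in\Theta$ has $\mu_{\theta^x}(x)>\max_j\mu_{\theta_j}(x)$. Suppose that $\mathbf X'=\mathbf X$, or that $\mathbf X'\ne\emptyset$ and *A2* holds. Then every uniformly good rule satisfies
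$$\liminf_{t\to\infty}\frac{\mathsf E_C\{T^i_{inf}(t)\}}{\log t}\ge\frac1J>0,\qquad J:=\max_{x\in\mathbf X',\,x'\in\mathbf X}I(\theta_i,\theta^x|x').$$

(b) Under *A1* and *A2*, there is a rule with $\mathsf E_C\{T_{inf}(t)\}=O(\log t)$ for all $C$, for which $\mathsf E_C\{T^i_{inf}(t)\}$ is bounded whenever $C$ is strict and arm $i$ is not idle.

In a model, the *rank*
$$u_x(\theta):=\nu\{\theta':\mu_{\theta'}(x)>\mu_\theta(x)\}$$
is uniform on $[0,1]$ under $\nu$, by *R2*. Hence almost every configuration is strict and has $\mathbf X'=\mathbf X$. Part (a) then applies to every side observation process, evenly distributed or not.

- *Example 1:* If the $m$ means $\mu_\theta(x)$ are independent under $\nu$, then the sub-bandits prefer independent uniform sets of $\ell$ arms. Thus $\mathsf E\{Z\}=K(1-\ell/K)^m\approx Ke^{-\ell m/K}$, which falls below one at $m\sim K\log K/\ell$.
- *Example 2:* Let $\ell=1$, let $\Theta$ be an interval, and let each $\mu_\theta(x)$ be single-peaked in $\theta$. The peaks cut $\Theta$ into at most $m+1$ pieces, on each of which all means are monotone. These contain $m+1$ disjoint intervals of prior mass $1/(2m+2)$. If three parameters fall in one interval, the middle one is idle. By the birthday problem for triples, $\mathsf P(Z=0)\to0$ when $m=o(K^{3/2})$.

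## IV. All Configurations

### A. Formulation

Let $\ell=1$. We first ask for a rule that is bounded at every configuration with distinct entries.

Let $N(n,K)$ be the least number of linear orders on $n$ points such that each member of each $K$-subset leads that subset in some order. This number was introduced by Dushnik [11], whose results show that it is at least of order $K^2$ when $n\ge K^2$. Spencer [12] proved that $N(n,K)\ge\log_2\log_2n$ for $n\ge K\ge3$. Füredi and Kahn [13] proved that $N(n,K)\le K^2(1+\log(n/K))$. See [14] for an account.

### B. The Number of Values

*Theorem 4.1:* Let $3\le K<n$ and assume *A2*.

(a) Suppose that *R1* holds, $|\Theta|\ge n$, and each map $\theta\mapsto\mu_\theta(x)$ is one-to-one. If a uniformly good rule is bounded at every configuration with distinct entries, then $m\ge N(n-1,K)$. In particular, $\Theta$ is finite.

(b) For $m=N(n,K)$, some Gaussian family with $|\Theta|=n$ admits such a rule.

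*Proof:* (a) Take $n$ points of $\Theta$, fix $x$, and delete the point with the largest mean at $x$. Any $K$ distinct remaining points form a strict configuration with $x\in\mathbf X'$. By Theorem 3.1(a) it has no idle arm. The $m$ orders given by the means therefore have Dushnik's property on $n-1$ points. Finiteness follows from Spencer's bound.

(b) Take an optimal set of orders and unit-variance Gaussian rewards whose means follow these orders. Apply Theorem 3.1(b). ∎

The obstruction is that every large parameter set contains a triple that is monotone in all $m$ sub-bandits. Such triples may be very rare, which leads us to typical configurations.

## V. Typical Configurations

### A. Formulation

Fix $\ell$ and let $K\to\infty$. The model may change arbitrarily with $K$. We put $\alpha=m/K$ and assume that, for some positive constants $\alpha_0$ and $\alpha_1$,
$$\alpha_0\le\alpha\le\alpha_1\log K.\tag{1}$$

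Let $Q(u)$ be the probability that a Poisson variable of mean $u$ is at least $\ell$. Define
$$g(u):=-\log Q(u),\qquad h:=g^{-1},\qquad c_\ell:=\int_0^\infty g(u)\,du=\int_0^\infty h(z)\,dz.$$
Let $s=s(\alpha)$ be the unique positive root of $\alpha\int_0^sh(z)\,dz=s$, and set
$$f(\alpha):=e^{-s}-\alpha\int_s^\infty e^{-z}h(z)\,dz.\tag{2}$$
Appendix II shows that
$$f(\alpha)\sim e^{-c_\ell\alpha}\ \ (\alpha\to\infty),\qquad c_1=\frac{\pi^2}6,\qquad c_\ell=\frac{\ell^2}2+O(\ell\log\ell)\ \ (\ell\to\infty).\tag{3}$$

- *Example 3:* For $\ell=1$ we have $h=g$, and the definitions become
$$s=\alpha\sum_{k\ge1}\frac{1-e^{-ks}}{k^2},\qquad f(\alpha)=(1-\alpha)e^{-s}-\alpha(1-e^{-s})\log(1-e^{-s}).$$
At $\alpha=1,2,3$ the values of $f$ are about $0.218$, $0.039$ and $0.007$. The corresponding idle fractions in Example 1 are $0.368$, $0.135$ and $0.050$.

### B. Lower Bound

*Theorem 5.1:* Under (1), every sequence of models satisfies
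$$\mathsf E\{Z\}\ge(1-o(1))Kf(\alpha).$$
If moreover $Kf(\alpha)\ge(\log K)^7$, then for every $\epsilon>0$,
$$\mathsf P\big(Z\ge(1-\epsilon)Kf(\alpha)\big)\to1.$$

For instance, unit-variance Gaussian rewards with means in $[0,1]$ have $J\le1/2$ in Theorem 3.1(a). For fixed $\alpha$, with prior probability tending to one, every uniformly good rule then has
$$\liminf_{t\to\infty}\frac{\mathsf E_C\{T_{inf}(t)\}}{\log t}\ge(2-o(1))Kf(\alpha).$$

The proof is in Appendix III, and the idea is as follows. An arm with parameter $\theta$ is inferior at $x$ with probability about $e^{-g(Ku_x(\theta))}$. Regard $g(Ku_x(\theta))$ as the protection against idleness that sub-bandit $x$ gives to $\theta$. Since ranks are uniform, each sub-bandit gives average protection about $c_\ell/K$, however it orders the parameters.

Given $\theta$, the events of being inferior in the various sub-bandits are positively correlated, so protections at best add. An equal division of the total would give idle probability $e^{-c_\ell\alpha}$. Parameters at the very top of an order unavoidably receive more than their share, and correcting for this gives $f(\alpha)$.

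### C. Asymptotic Tightness

*Theorem 5.2:* Under (1), there are models satisfying *A1*, with unit-variance Gaussian rewards and means in $[0,1]$, for which
$$\mathsf E\{Z\}\le(1+o(1))Kf(\alpha).$$

Together with Theorem 5.1, this shows that $Z/K\to f(\alpha)$ in probability in these models when $\alpha$ is fixed.

The construction, in Appendix IV, removes both sources of loss in the lower bound. A parameter meets nearly disjoint sets of rivals in the sub-bandits where it ranks high, so its protections do add. Its ranks are also coupled so that its total protection is as nearly constant as possible. Thus [1] calls for sub-bandits that appear evenly in time, and here they must also divide their high ranks evenly among the parameters.

## VI. The Necessary Number of Values

For $\delta\in(0,1)$, let $m^*(K,\delta)$ be the least $m$ for which some model and some side observation process admit a uniformly good rule that is bounded on a set of configurations of prior probability at least $\delta$.

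*Theorem 6.1:* For fixed $\ell$ and $\delta$, and all large $K$,
$$\frac K{c_\ell}\big(\log K-8\log\log K\big)\le m^*(K,\delta)\le\frac K{c_\ell}\big(\log K+O(1)\big).$$
The upper bound is attained with any side observation process satisfying *A2*. In particular, for $\ell=1$,
$$m^*(K,\delta)\sim\frac6{\pi^2}K\log K.$$

*Proof:* Let $m_0$ be the integer part of the left side. A model with $m\le m_0$ can be extended to $m_0$ values by duplicating a sub-bandit, which does not change $Z$. By (3), $Kf(m_0/K)\sim(\log K)^8$. Theorem 5.1 holds for every sequence of models, so $\mathsf P(Z=0)\to0$ uniformly over models with $m\le m_0$. By Theorem 3.1(a), a uniformly good rule is unbounded at almost every $C$ with $Z(C)\ge1$.

For the upper bound, choose $A$ with $e^{-A}<1-\delta$, and let $m=\lceil K(\log K+A)/c_\ell\rceil$. The models of Theorem 5.2 have $\mathsf P(Z\ge1)\le\mathsf E\{Z\}\le e^{-A}+o(1)$. Apply Theorem 3.1(b). ∎

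The gain over the independent sub-bandits of Example 1 is the factor $c_\ell/\ell$. It equals $\pi^2/6$ for a single play and grows like $\ell/2$.

## VII. Conclusions

Side observations can replace forced sampling only if they take enough values. We have found the required number to first order, and the asymptotically least number of arms left to forced sampling when there are fewer. Table II summarizes the results.

**TABLE II. Number of values needed for bounded inferior sampling time**

| Configurations served | Family | Number of values |
|---|---|---|
| All; $K=2$, $\ell=1$ | Best possible | $2$ suffice [1], [2] |
| All; $K\ge3$, $\ell=1$; $n$ parameters | Best possible | Between $N(n-1,K)$ and $N(n,K)$ |
| Most | Independent sub-bandits | $\sim K\log K/\ell$ |
| Most; $\ell=1$ | Best possible | $\sim(6/\pi^2)K\log K$ |
| Most; fixed $\ell$ | Best possible | $\sim K\log K/c_\ell$ |

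The lower bounds of Sections V and VI hold for every model, but the families attaining them are designed for the purpose. Example 2 shows that familiar families can need many more values. We have not determined whether the $\log\log K$ term in Theorem 6.1 can be removed, nor how the bounded inferior sampling time itself grows with $K$.

## Appendix I. Proof of Theorem 3.1

(a) For $x\in\mathbf X'$, let $C^x$ be $C$ with $\theta_i$ replaced by $\theta^x$. Fix $t$ and condition on $\omega=(X_1,\dots,X_t)$. There is a constant $c>0$ such that, with probability $1-o(1)$, some $x=x(\omega)\in\mathbf X'$ has $N_x(t)\ge2ct$. Take $2c=1/m$ if $\mathbf X'=\mathbf X$, and $2c=\pi_0$ otherwise.

For such $\omega$, the chain rule bounds the divergence between the conditional laws of the history under $C$ and $C^x$ by $J\,\mathsf E_C\{T_i(t)|\omega\}$. The Bretagnolle–Huber inequality [20, Thm. 14.2] gives
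$$\mathsf P_C(T_i(t)\ge ct\,|\,\omega)+\mathsf P_{C^x}(T_i(t)<ct\,|\,\omega)\ge\tfrac12e^{-J\mathsf E_C\{T_i(t)|\omega\}}.$$

Under $C$, every play of arm $i$ is inferior. Under $C^x$, the means at $x$ are distinct and arm $i$ is best there, so each appearance of $x$ without a play of $i$ causes an inferior play. By Markov's inequality, the left side is at most $W(\omega)/(ct)$, where
$$W(\omega):=\mathsf E_C\{T_{inf}(t)|\omega\}+\sum_{x\in\mathbf X'}\mathsf E_{C^x}\{T_{inf}(t)|\omega\}.$$
Hence $J\,\mathsf E_C\{T_i(t)|\omega\}\ge\log(ct/2)-\log(1+W(\omega))$. Averaging and using Jensen's inequality,
$$J\,\mathsf E_C\{T^i_{inf}(t)\}\ge(1-o(1))\log t-\log(1+\mathsf E\{W\}).$$
The last term is $o(\log t)$ because the rule is uniformly good.

(b) At time $t$, let $n_{i,x}$ and $\hat\mu_{i,x}$ be the number and the average of the earlier rewards of arm $i$ at $x$. Define
$$S_i(t):=\Big\{\theta:|\mu_\theta(x)-\hat\mu_{i,x}|\le\sqrt{10\log t/n_{i,x}}\ \text{ whenever }n_{i,x}\ge1\Big\}.$$
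Play the $\ell$ arms with the largest indices $\sup_{\theta\in S_i(t)}\mu_\theta(X_t)$, where $\sup\emptyset=-\infty$. Let $\mathcal E_t$ be the event that $\theta_i\in S_i(t)$ for all $i$. A union bound over $i$, $x$ and $n_{i,x}$ gives $\mathsf P_C(\mathcal E_t^c)\le2Kmt^{-4}$.

Let $\Delta$ be the least nonzero value of $|\mu_{\theta_i}(x)-\mu_{\theta_j}(x)|$. If there is none, no play is inferior. By *A1* there is $\epsilon>0$ such that, for every $i$, if $|\mu_\theta(x')-\mu_{\theta_i}(x')|\le\epsilon$ for one $x'$, then $|\mu_\theta(x)-\mu_{\theta_i}(x)|\le\Delta/2$ for all $x$. Put $A=40m/\epsilon^2$.

Suppose that $\mathcal E_t$ holds and $T_i(t-1)>A\log t$. Then some $n_{i,x'}$ exceeds $40\epsilon^{-2}\log t$, so the index of arm $i$ is at most its mean plus $\Delta/2$. Every index is at least the corresponding mean, so arm $i$ is not played at time $t$ if it is inferior. Therefore
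$$\mathsf E_C\{T^i_{inf}(t)\}\le A\log t+1+\sum_\tau\mathsf P_C(\mathcal E_\tau^c)=O(\log t).$$

Now let $C$ be strict, and let arm $i$ be not inferior at $x$. Suppose that $\mathcal E_\tau$ holds for $\sqrt t\le\tau\le t$ and that $N_x(t-1)\ge\pi_0(t-1)$. Each appearance of $x$ without a play of $i$ causes an inferior play. Thus, for large $t$,
$$T_i(t-1)\ge\pi_0(t-1)-\ell\sqrt t-K(A\log t+1)>A\log t,$$
and there is no inferior play of $i$ at time $t$. The supposition fails with probability at most $O(t^{-3/2})+\mathsf P(N_x(t-1)<\pi_0(t-1))$, which is summable by *A2*. ∎

## Appendix II. The Function $f$

The ratio $Q(u)/Q'(u)=(\ell-1)!\sum_{k\ge\ell}u^{k-\ell+1}/k!$ is increasing. Hence $g$ and $h$ are smooth, convex, decreasing bijections of $(0,\infty)$. We have $Q(u)\sim u^\ell/\ell!$ at zero. At infinity, $g(u)=O(e^{-u/2})$ and $h(z)=O(e^{-z/\ell})$.

The average $s^{-1}\int_0^sh$ decreases strictly from $\infty$ to $0$. So $s(\alpha)$ is well defined, continuous and increasing to infinity, and $s(\alpha)\le c_\ell\alpha$. For $\sigma\ge0$ put
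$$F(\alpha,\sigma):=(1+\sigma)e^{-\sigma}-\alpha\int_0^\infty e^{-\max(z,\sigma)}h(z)\,dz.$$

*Lemma 1:* There is $\kappa>0$ such that, for all $\alpha\ge\alpha_0/2$ and $s=s(\alpha)$:

(i) $f(\alpha)=\max_\sigma F(\alpha,\sigma)=F(\alpha,s)$.

(ii) $f(\alpha)=(1-\alpha h(s))e^{-s}+\alpha\int_0^{h(s)}Q(u)\,du$.

(iii) $1-\alpha h(s)\ge\kappa$, and $f(\alpha)\ge\kappa e^{-s}\ge\kappa e^{-c_\ell\alpha}$.

(iv) $f(\alpha)\ge f(\alpha+d)\ge(1-c_\ell d/\kappa)f(\alpha)$ for $d\ge0$.

*Proof:* Part (i) follows from $\partial_\sigma F=e^{-\sigma}(\alpha\int_0^\sigma h-\sigma)$. Part (ii) follows from Fubini's theorem, which gives
$$\int_s^\infty e^{-z}h(z)\,dz=\int_0^{h(s)}\big(e^{-s}-Q(u)\big)\,du.$$
The quantity $\alpha h(s)=sh(s)/\int_0^sh$ is continuous, is less than one, and tends to zero as $\alpha\to\infty$. With (ii), this gives (iii). Finally, $f$ is decreasing by (i), and
$$f(\alpha+d)\ge F(\alpha+d,s)\ge f(\alpha)-c_\ell de^{-s}.$$
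With (iii), this gives (iv). ∎

Under (1) we therefore have
$$f(\alpha)\ge K^{-O(1)},\qquad f(\alpha+o(1))=(1+o(1))f(\alpha).\tag{4}$$

*Proof of (3):* By (2) and (ii), $(1-\alpha h(s))e^{-s}\le f(\alpha)\le e^{-s}$. Also
$$c_\ell\alpha-s=\frac{s\int_s^\infty h}{\int_0^sh}\to0.$$
Thus $f(\alpha)\sim e^{-c_\ell\alpha}$. For $\ell=1$, $g(u)=\sum_{k\ge1}e^{-ku}/k$, so $c_1=\sum_kk^{-2}=\pi^2/6$.

For $u\le\ell$ we have $e^{-u}u^\ell/\ell!\le Q(u)\le e^{-u}(eu/\ell)^\ell$. By Stirling's formula, $g(u)=u-\ell+\ell\log(\ell/u)+O(\log\ell)$, whose integral over $[0,\ell]$ is $\ell^2/2+O(\ell\log\ell)$. For $u\ge\ell$ we have $Q(u)\ge1/2$, so $g\le2(1-Q)$ there, and $\int_0^\infty(1-Q)=\ell$. ∎

## Appendix III. Proof of Theorem 5.1

We use two facts about independent random variables [19, Thms. 2.15 and 3.1].

- *Harris's inequality:* For finitely many events that are increasing in each of the (real) variables, the probability of their intersection is at least the product of their probabilities.
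- *The Efron–Stein inequality:* If $Y$ and $Y_j$ are bounded functions of the variables and $Y_j$ does not depend on the $j$th, then $\operatorname{Var}Y\le\sum_j\mathsf E\{(Y-Y_j)^2\}$.

**Step 1: A stable substitute for $Z$.** One arm that excels in many sub-bandits can make many others idle. We first remove this source of fluctuation.

Put $\rho=L\log K/K$. By (4), the constant $L$ can be chosen so that $mK^{-L/8}=o(f(\alpha))$. Call $x$ *promising* for $\theta$ if $u_x(\theta)\le\rho$. The mean number of promising values is $m\rho=O(\log^2K)$.

Let $D=(\log K)^{10/3}$, and let $G$ be the set of parameters with at most $D$ promising values. By Markov's inequality,
$$\gamma:=\nu(G)\ge1-O\big((\log K)^{-4/3}\big).\tag{5}$$
Call arm $i$ *covered* if $\theta_i\in G$ and, at every $x$ promising for $\theta_i$, at least $\ell$ arms with parameters in $G$ have larger mean. Let $Y$ be the number of covered arms.

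Let $\mathcal A$ be the event that each $x$ is promising for at least $\ell$ arms. For large $K$, Chernoff's bound gives
$$\mathsf P(\mathcal A^c)\le me^{-K\rho/8}=o(f(\alpha)).$$
On $\mathcal A$, an arm is inferior at every value that is not promising for it. So $Z\ge Y$ on $\mathcal A$, and it suffices to prove both assertions for $Y$.

**Step 2: The mean of $Y$.** Put $\lambda=K-K^{2/3}$, and let $M$ be an independent Poisson variable of mean $\lambda$. Then $\mathsf P(M\ge K)\le e^{-K^{1/3}/2}$. Extend $\theta_2,\dots,\theta_K$ to an infinite i.i.d. sequence. Its first $M$ terms form a Poisson process $\Pi$ of intensity $\lambda\nu$.

For $\theta\in G$ define
$$U_x(\theta):=\{\theta'\in G:\mu_{\theta'}(x)>\mu_\theta(x)\},\qquad y_x(\theta):=g\big(\lambda\nu(U_x(\theta))\big).$$
Given $\theta_1=\theta$, arm 1 is covered if $M<K$ and each $U_x(\theta)$ contains at least $\ell$ points of $\Pi$. The sets $U_x(\theta)$ generate a finite partition, and the counts of $\Pi$ in its cells are independent. Harris's inequality gives
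$$\mathsf P(\text{arm 1 is covered}\mid\theta_1=\theta)\ge e^{-\sum_xy_x(\theta)}-e^{-K^{1/3}/2}.\tag{6}$$

Fix $\sigma\ge0$ and let $\psi(y)=\int_0^ye^{-\max(z,\sigma)}dz$. For all $y\ge0$,
$$e^{-y}\ge(1+\sigma)e^{-\sigma}-\psi(y).$$
Indeed, for $y\le\sigma$ the right side is the tangent to $e^{-y}$ at $\sigma$, and for $y\ge\sigma$ equality holds. Since $\psi$ is concave and $\psi(0)=0$, it is subadditive. Therefore
$$e^{-\sum_xy_x}\ge(1+\sigma)e^{-\sigma}-\sum_x\psi(y_x).\tag{7}$$

Under $\nu(\cdot|G)$, the variable $\nu(U_x(\theta))$ is uniform on $[0,\gamma]$, by *R2*. Hence
$$\mathsf E\{\psi(y_x)\mid G\}\le\frac1{\lambda\gamma}\int_0^\infty\psi(g(u))\,du=\frac1{\lambda\gamma}\int_0^\infty e^{-\max(z,\sigma)}h(z)\,dz.$$
The left side of (7) thus has conditional mean at least $F(m/(\lambda\gamma),\sigma)$. Maximizing over $\sigma$ and using (6),
$$\mathsf E\{Y\}\ge K\gamma f\Big(\frac m{\lambda\gamma}\Big)-Ke^{-K^{1/3}/2}.$$
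By (1) and (5), $m/(\lambda\gamma)=\alpha+o(1)$. So (4) gives $\mathsf E\{Y\}\ge(1-o(1))Kf(\alpha)$.

**Step 3: The variance of $Y$.** Let $Y_j$ be the number of covered arms after arm $j$ is removed. Removal cannot make an arm covered. Say that $j$ *supports* $i\ne j$ if $i$ is covered with $j$ present but not with $j$ removed. Then
$$Y-Y_j=1\{j\text{ is covered}\}+\#\{i:j\text{ supports }i\}.$$

Suppose $j$ supports $i$. Then $\theta_i,\theta_j\in G$. Moreover, at some $x$ promising for $\theta_i$, exactly $\ell$ arms with parameters in $G$ lie above $i$, and $j$ is one of them. This has two consequences.

- A covered arm has at most $\ell D$ supporters. Hence $\sum_j(Y-Y_j)\le(1+\ell D)Y$.
- The value $x$ is also promising for $\theta_j$. Almost surely it determines $i$, as the arm in place $\ell+1$ at $x$ among those with parameters in $G$. Hence $0\le Y-Y_j\le1+D$.

The Efron–Stein inequality now gives
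$$\operatorname{Var}Y\le(1+D)(1+\ell D)\,\mathsf E\{Y\}=O\big((\log K)^{20/3}\big)\,\mathsf E\{Y\}.$$
If $Kf(\alpha)\ge(\log K)^7$, this is $o((\mathsf E\{Y\})^2)$. Chebyshev's inequality completes the proof. ∎

## Appendix IV. Proof of Theorem 5.2

We use the following theorem of Wang and Wang [18].

*Complete mixability:* Let $\xi$ have a monotone density on its support $[y_0,y_1]$, and suppose that
$$y_0+\frac{y_1-y_0}r\le\mathsf E\{\xi\}\le y_1-\frac{y_1-y_0}r.\tag{8}$$
Then there are $\xi_1,\dots,\xi_r$, each distributed as $\xi$, whose sum is almost surely $r\mathsf E\{\xi\}$.

**Step 1: Types and scores.** Put
$$r=\lceil K^{1/10}\rceil,\quad b=\lfloor m/r\rfloor,\quad R=-K\log(1-1/b),\quad a=r/R,$$
and let $\eta=K^{-1/3}$ and $\epsilon=K^{-1/10}$. Under (1), we have $a=\alpha+o(1)$ and $r\eta\log K=o(\epsilon)$. Also $R\eta\to0$, and $R\ge K^{1/11}$ for large $K$.

Let $V=(V_1,\dots,V_r)$ have uniform marginals on $[0,1]$. Its joint law is chosen in Step 2. A *type* consists of $V$ together with labels $B_1,\dots,B_r$, which are i.i.d. uniform on $\{1,\dots,b\}$ and independent of $V$.

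The sub-bandits are the pairs $x=(k,c)$ with $k\le r$ and $c\le b$, padded with duplicates to make $m$ in all. The *score* of a type at $(k,c)$ is $1\{B_k=c\}-V_k$. For now, give the arms i.i.d. types $(V^j,B^j)$, and define idleness using scores in place of means.

If arm 1 is idle, it is inferior at $(k,B^1_k)$ for every $k$. So for every $k$, at least $\ell$ other arms have $B^j_k=B^1_k$ and $V^j_k<V^1_k$. Given all the vectors $V^j$, these $r$ counts are independent binomial variables with parameters $n_k$ and $1/b$, where
$$n_k:=\#\{j:V^j_k<V^1_k\}.$$
By Hoeffding's inequality, $n_k\le K(V^1_k+\eta)$ for all $k$, except with probability at most $re^{-2K^{1/3}}$. A Bernoulli variable of mean $1/b$ is stochastically dominated by a Poisson variable of mean $R/K$. Therefore
$$\mathsf P(\text{arm 1 is idle})\le\mathsf E\Big\{\prod_{k=1}^rQ\big(R(V_k+\eta)\big)\Big\}+re^{-2K^{1/3}}.\tag{9}$$

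**Step 2: Coupling the ranks.** Put
$$\beta=\frac a{1+\epsilon},\qquad s=s(\beta),\qquad w=h(s),\qquad p=\max\Big(\frac wR-\eta,\,0\Big).$$
Then $\beta=\alpha+o(1)$, and $s$ is bounded away from zero. By Lemma 1(iii), for large $K$,
$$aw-r\eta\le rp\le aw\le1-\kappa/2.\tag{10}$$

Divide $[0,1]$ into consecutive intervals $I_1,I_2,I_3$ of lengths $p$, $1-rp$ and $(r-1)p$. Let $V^\circ$ be uniform on $I_2$, and set $\xi=g(R(V^\circ+\eta))$. The density of $\xi$ is proportional to $-h'$ on its support $[y_0,y_1]$, so it is nonincreasing. The endpoints satisfy
$$y_1=g(\max(w,R\eta))\le s,\qquad y_0\le g(\kappa R/2).$$
In particular $ry_0=o(\epsilon)$. Since $g$ is decreasing,
$$(1-rp)\,r\mathsf E\{\xi\}\ge a\int_w^\infty g-a\int_0^{R\eta}g-a\int_{\kappa R/2}^\infty g.$$
The second term is $O(r\eta\log K)$, and the third decays faster than any power of $K$. Both are $o(\epsilon)$. For the first term,
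$$\int_w^\infty g=\int_0^sh-sw=\frac s\beta-sw.$$
Using (10), we obtain
$$(1-rp)\,r\mathsf E\{\xi\}\ge(1-rp)s+(\epsilon-r\eta)s-o(\epsilon).$$
So for large $K$,
$$r\mathsf E\{\xi\}\ge s+\epsilon s/2\ge y_1+(r-1)y_0.$$
This is the left inequality in (8). The right inequality holds because a nonincreasing density has mean at most $(y_0+y_1)/2$.

By complete mixability, there are $V^\circ_1,\dots,V^\circ_r$, each uniform on $I_2$, such that almost surely
$$\prod_kQ\big(R(V^\circ_k+\eta)\big)=e^{-r\mathsf E\{\xi\}}\le e^{-s}.$$
Now define $V$ as follows.

- With probability $1-rp$, take $V=(V^\circ_1,\dots,V^\circ_r)$.
- Otherwise, choose one coordinate uniformly at random and make it uniform on $I_1$. Make the others uniform on $I_3$.

Each coordinate falls in $I_1,I_2,I_3$ with probabilities equal to their lengths, so it is uniform on $[0,1]$.

**Step 3: The idle probability.** In the second case of the definition of $V$, keep only the factor in (9) belonging to the chosen coordinate. The expectation in (9) is then at most
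$$(1-rp)e^{-s}+r\int_0^pQ\big(R(v+\eta)\big)\,dv\le(1-\beta w+r\eta)e^{-s}+(1+\epsilon)\beta\int_0^wQ(u)\,du.$$
By Lemma 1(ii) and (iii), the right side is at most $(1+\epsilon+r\eta/\kappa)f(\beta)$. By (4) and (9), the expected number $z$ of idle arms satisfies $z\le(1+o(1))Kf(\alpha)$.

**Step 4: A Gaussian model.** Draw $n\ge K$ independent types. Almost surely their scores are distinct at each $x$. The number of idle arms, averaged over all $K$-subsets of these types, has expectation $z$. Fix a draw with distinct scores for which this average is at most $z$.

Let $k_x(j)\in\{0,\dots,n-1\}$ be the number of drawn types scoring below the $j$th at $x$. Let $\nu$ be uniform on $\Theta=\bigcup_{j=1}^n[j,j+\tfrac12]$, and set
$$H_\theta(\cdot|x)=\mathcal N\Big(\frac{k_x(j)+\theta-j}n,\,1\Big),\qquad\theta\in[j,j+\tfrac12].$$
The means lie in $[0,1]$, and *R1*, *R2* and *A1* hold.

With probability at least $1-K^2/n$, the $K$ parameters lie in distinct intervals. Given this event, the intervals form a uniform $K$-subset, and each sub-bandit orders the arms as it orders the corresponding types. Hence $\mathsf E\{Z\}\le z+K^3/n$. Taking $n\ge K^3/f(\alpha)$ makes the last term at most $f(\alpha)=o(Kf(\alpha))$. ∎
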